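\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage,enumitem,xcolor}
\usepackage[colorlinks=true,linkcolor=purple,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\inp}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\GHD}{GHD}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sgn}
\newcommand{\arank}{\widetilde{\rank}}
\newcommand{\agam}{\widetilde{\gamma}_2}
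\newcommand{\Qs}{\mathrm{Q}^{*}}

\begin{document}

\title{Approximate rank and quantum pseudo-determinism\\ of gap Hamming distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix any margin $\gamma\in(0,1)$. We show that every total sign matrix $M$ extending the $n$-bit Gap Hamming Distance problem with margin $\gamma$ has approximate rank
\[
\arank(M)\ge 2^{\Omega(n^{1/4})},
\]
although the partial problem has a randomized protocol of constant cost. The bound has the following consequences.
\begin{itemize}
\item Every such extension requires $\Omega(n^{1/4})$ qubits of communication, with any number of rounds and any amount of shared entanglement. The method of Blondal, Hatami, Hatami, Lalov, and Tretiak gives $\Omega(\log\log n)$, and the best earlier bound we know of is $\Omega(\log n)$.
\item Estimating Hamming distance separates classical randomized communication from \emph{quantum} pseudo-deterministic communication by $O(1)$ versus $\Omega(n^{1/4})$.
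\item A linear space that uniformly approximates a disambiguation of large-margin half-spaces in $\R^d$ must have dimension $2^{\Omega(d^{1/4})}$.
\end{itemize}
The proof replaces the rectangles of classical arguments by vectors of low rank. Its main tool is a family of rotations that bias individual input bits while nearly commuting with every column of $M$.
\end{abstract}

\tableofcontents

\section{Introduction}

In the Gap Hamming Distance problem with margin $\gamma$, Alice and Bob hold strings $x,y\in\{\pm1\}^n$ with $|\inp{x}{y}|>\gamma n$ and must find the sign of $\inp{x}{y}$. For fixed $\gamma$, comparing a constant number of random coordinates suffices. Outside the promise, however, the answer of this protocol can be a fair coin toss. A protocol that gives a consistent answer on \emph{every} input computes a total extension of the problem, called a \emph{disambiguation}. Such protocols are pseudo-deterministic in the sense of Gat and Goldwasser~\cite{GG11}.

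Answering a question from~\cite{FGHH25}, Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{BHHLT25} showed that every disambiguation needs $\Omega(\log\log n)$ bits of communication. They proved that its Littlestone dimension is $\Omega(\sqrt{\log n})$ and deduced that its margin is small. Because the argument passes through margin, it also applies to quantum protocols with shared entanglement~\cite{LS09}. Chen, Chakraborty, Pavan, and Vinodchandran~\cite{CCPV26} raised the bound on the Littlestone dimension to the optimal $\Omega(n)$, and the same route then gives a quantum lower bound of $\Omega(\log n)$. That route can go no further, since the disambiguation $\sign(\inp{x}{y}+\frac12)$ has margin $\Omega(1/n)$.

For classical protocols, polynomial bounds are now known. Building on Gavinsky's work on parity decision trees~\cite{Gav25}, G\"o\"os et al.~\cite{GHRSSY25} and Watson~\cite{Wat26} proved such bounds for other partial functions, of randomized cost $O(\log n)$. For Gap Hamming Distance itself, \cite{CCPV26} proves an $\Omega(n)$ bound for one-way protocols and reports an $\Omega(n^{2/3})$ bound for two-way randomized protocols, due to Dahiya et al.~\cite{DGHHHLY26}. One cannot transfer these bounds to the quantum setting on the grounds that a disambiguation is total. Gavinsky~\cite{Gav26} found a total function with an exponential quantum advantage, and Le Gall~\cite{LG26} found total functions with randomized cost $n^{1-\epsilon}$ and polylogarithmic quantum cost. Likewise, large randomized cost does not force large approximate rank~\cite{CMS20}.

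We prove that every disambiguation has approximate rank $2^{\Omega(n^{1/4})}$, and hence quantum communication complexity $\Omega(n^{1/4})$. As far as we know, this is the first superlogarithmic lower bound on two-way quantum protocols for these disambiguations. It holds for every fixed $\gamma<1$, and a polynomial bound persists when $1-\gamma$ is a small negative power of $n$.

The bound follows from a concentration theorem. It is classical that a rectangle in $\{\pm1\}^n\times\{\pm1\}^n$ with no pair of nearby strings is exponentially small. We prove a statement of the same kind for every set whose sign matrix has low approximate rank.

\subsection{Preliminaries}

Write $\cX\coloneqq\{\pm1\}^n$ and let $d_H$ denote Hamming distance, so that $\inp{x}{y}=n-2d_H(x,y)$. Logarithms are natural unless a base is shown.

\paragraph{Gap Hamming distance.} For $\gamma\in(0,1)$, the partial matrix $\GHD^n_\gamma$ on $\cX\times\cX$ has entry $1$ if $\inp{x}{y}>\gamma n$, entry $-1$ if $\inp{x}{y}<-\gamma n$, and is undefined elsewhere. A \emph{disambiguation} of it is a matrix $M\in\{\pm1\}^{\cX\times\cX}$ that agrees with all defined entries.

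\paragraph{Approximate rank and factorization norm.} For a real matrix $A$, the norm $\gamma_2(A)$ is the minimum of $\max_{x,y}\norm{u_x}\norm{v_y}$ over all factorizations $A(x,y)=\inp{u_x}{v_y}$. For a sign matrix $M$, we let $\arank(M)$ and $\agam(M)$ be the minima of $\rank(A)$ and $\gamma_2(A)$, respectively, over all real $A$ with $|A(x,y)-M(x,y)|\le1/3$ for all $x,y$.

\paragraph{Quantum communication.} We consider two-way protocols in which the players may share an arbitrary entangled state and Bob produces the output. Let $\Qs(M)$ be the least number of qubits that such a protocol must exchange to output $M(x,y)$ with probability at least $2/3$ on every input. A protocol for a search problem is \emph{pseudo-deterministic} if every input has one valid answer that is output with probability at least $2/3$. In the applications we use the following two known inequalities.

\begin{theorem}[Linial--Shraibman~\cite{LS09}; Lee--Shraibman~\cite{LeeS09}]\label{thm:known}
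Every $M\in\{\pm1\}^{\cX\times\cX}$ satisfies
\[
\agam(M)\le 2^{O(\Qs(M)+1)}\qquad\text{and}\qquad \arank(M)\le\bigl(2n\,\agam(M)\bigr)^{O(1)},
\]
where the implied constants are absolute.
\end{theorem}

\paragraph{Linear algebra.} All inner product spaces are real and finite-dimensional. We use $\norm{\cdot}$ for the Euclidean norm of a vector and for the operator norm of an operator, and we write $[S,T]=ST-TS$. A vector $\psi\in H\otimes H'$ can be viewed as a matrix with columns in $H$, and $\rank(\psi)$ is the rank of that matrix. If $T$ is an operator on $H$, then $T\psi$ means $(T\otimes I)\psi$. We will use Bernstein's inequality: a complex trigonometric polynomial $f$ of degree at most $b$ satisfies $\sup|f'|\le b\sup|f|$.

\section{Main theorem}

\begin{theorem}[Main theorem]\label{thm:main}
There are absolute constants $c,C>0$ such that for all $n\ge1$ and $\gamma\in(0,1)$, every disambiguation $M$ of $\GHD^n_\gamma$ satisfies
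\[
\log\bigl(2\,\arank(M)\bigr)\ \ge\ c\,(1-\gamma)^{C}\,n^{1/4}.
\]
\end{theorem}

Totality is essential here. For $\gamma\ge2/3$, the matrix $\inp{x}{y}/n$ is within $1/3$ of every defined entry of $\GHD^n_\gamma$, yet it has rank $n$ and $\gamma_2$ norm $1$.

We derive Theorem~\ref{thm:main} from the concentration theorem mentioned in the introduction.

\begin{theorem}[Concentration for low approximate rank]\label{thm:dense}
There are absolute constants $c_0,C_0>0$ such that the following holds. Let $\delta\in(0,1)$, let $M\in\{\pm1\}^{\cX\times\cX}$, and put $q\coloneqq\log(2\,\arank(M))$. Suppose that $E\coloneqq M^{-1}(1)$ has density $\theta>0$ in $\cX\times\cX$ and contains no pair with $\inp{x}{y}>(1-\delta)n$. Then
\[
q^2\sqrt n+q\log(1/\theta)\ \ge\ c_0\,\delta^{C_0}\,n.
\]
\end{theorem}

For fixed $\delta$ and $q=o(n^{1/4})$, this says that $\theta\le e^{-\Omega(n/q)}$.

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:dense}]
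The matrices $-M(x,y)$ and $M(x,-y)$ have the same approximate rank as $M$. Neither has an entry $1$ at a pair with $\inp{x}{y}>\gamma n$, and in one of them at least half of the entries equal $1$. Apply Theorem~\ref{thm:dense} to that matrix with $\delta=1-\gamma$. Since $\log(1/\theta)\le\log 2\le q$, we obtain $2q^2\sqrt n\ge c_0(1-\gamma)^{C_0}n$.
\end{proof}

Our proof of Theorem~\ref{thm:dense} takes its outline from the classical arguments of~\cite{Gav25,GHRSSY25,Wat26,CCPV26}. These alternate between two steps: pass to a subrectangle (or subspace) on which $E$ is dense, and fix coordinates so as to move towards the forbidden inputs. Low approximate rank is not known to supply suitable rectangles, so we work with a vector $\psi$ of low rank whose squared entries form a distribution on inputs. The first step is then easy, as we can multiply $\psi$ entrywise by an approximation of the indicator of $E$.

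The second step is the difficulty. The two inputs are no longer independent, and fixing coordinates can quickly amplify the part of $\psi$ outside $E$. Instead of fixing coordinates, we apply an orthogonal map on each player's side, which leaves the rank unchanged. Lemma~\ref{lem:rotation} provides such maps that bias a chosen coordinate and barely change the mass of $E$. To build them, we grade a player's space by degree, treating the approximate columns of $M$ as extra variables of degree $O(q)$. The resulting estimate is an operator analogue of the theorem of Nisan and Szegedy~\cite{NS94} that sensitivity is at most quadratic in approximate degree.

Using these maps, both inputs can follow a product distribution whose mean diffuses towards a vertex of the cube, in the spirit of Eldan's stochastic localization~\cite{Eld13}. We do not analyze this process directly. It is shorter to take a minimizer of a potential and examine its second derivatives.

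\subsection{Applications}

\paragraph{Quantum complexity of disambiguations.} Theorems~\ref{thm:known} and~\ref{thm:main} immediately give the following.

\begin{corollary}\label{cor:quantum}
For $n\ge2$ and every disambiguation $M$ of $\GHD^n_\gamma$, both $\log\agam(M)$ and $\Qs(M)$ are at least
\[
\Omega\bigl((1-\gamma)^Cn^{1/4}\bigr)-O(\log n),
\]
where the implied constants are absolute. In particular, both are $\Omega(n^{1/4})$ for fixed $\gamma$.
\end{corollary}

\paragraph{Quantum pseudo-determinism vs classical randomness.} With public coins, $O(1/\epsilon^2)$ classical bits suffice to estimate $d_H(x,y)$ to within $\epsilon n$. Asking for a canonical estimate makes the problem hard even for entangled quantum players.

\begin{corollary}\label{cor:pseudo}
Consider a pseudo-deterministic quantum protocol that outputs a number $t$ on input $(x,y)\in\cX\times\cX$.
\begin{enumerate}[label=(\alph*)]
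\item Fix $\epsilon\in(0,1/2)$. If the valid answers are those with $|t-d_H(x,y)|\le\epsilon n$, then the protocol exchanges $\Omega(n^{1/4})$ qubits.
\item There is an absolute constant $c'>0$ such that if the valid answers are those with $d_H(x,y)\le t\le n^{c'}d_H(x,y)$, then the protocol exchanges $\Omega(n^{1/5})$ qubits.
\end{enumerate}
\end{corollary}
\begin{proof}
Set $M(x,y)=1$ if the canonical answer on $(x,y)$ is less than $n/2$, and $M(x,y)=-1$ otherwise. The protocol computes $M$. In case (a), $M$ disambiguates $\GHD^n_\gamma$ with $\gamma=2\epsilon$, and in case (b) it does so with $\gamma=1-n^{-c'}$. Now apply Corollary~\ref{cor:quantum}, taking $c'=1/(20C)$.
\end{proof}

\paragraph{Disambiguations of large-margin half-spaces.} The class $\cH^d_\gamma$ has one partial concept for each unit vector $u\in\R^d$. This concept labels a unit vector $x$ by $\sign\inp{u}{x}$ if $|\inp{u}{x}|\ge\gamma$, and is undefined otherwise. A total class $\overline{\cH}$ disambiguates $\cH^d_\gamma$ if it realizes every finite labeled sample that $\cH^d_\gamma$ realizes. For $\gamma\ge2/3$, the $d$-dimensional space of linear functions approximates each partial concept to within $1/3$ wherever it is defined. No disambiguation keeps this property, even with polynomially many features.

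\begin{corollary}
Fix $\gamma\in(0,1)$ and let $\overline{\cH}$ disambiguate $\cH^d_\gamma$. Let $V$ be a linear space of real functions on the sphere that contains a pointwise $1/3$-approximation of every concept in $\overline{\cH}$. Then $\dim V\ge2^{\Omega(d^{1/4})}$.
\end{corollary}
\begin{proof}
Let $S=\{\pm1/\sqrt d\}^d$. For each $u\in S$, choose a concept of $\overline{\cH}$ that agrees with the partial concept of $u$ at all points of $S$ where the latter is defined. The restrictions of these concepts to $S$ are the rows of a disambiguation of $\GHD^d_\gamma$. Its approximate rank is at most $\dim V$, so Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Concluding remarks and open problems}

We do not know whether the exponent $1/4$ is optimal, and for classical protocols our bound is weaker than the $\Omega(n^{2/3})$ of~\cite{DGHHHLY26}. The exponent comes from the term $q^2\sqrt n$ in Theorem~\ref{thm:dense}. Roughly, the rotations move mass out of $E$ at rate $q\sqrt n$, and restoring a constant amount of mass multiplies the rank by $2^{O(q)}$. Two questions remain.

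\begin{enumerate}
\item What are the smallest possible values of $\Qs(M)$ and $\log\arank(M)$ over disambiguations $M$ of $\GHD^n_\gamma$? Are they both $\Omega(\sqrt n)$?
\item Is the pseudo-deterministic quantum complexity of $\GHD^n_\gamma$ polynomially smaller than its classical counterpart?
\end{enumerate}

\section{Proof of Theorem~\ref{thm:dense}}

\subsection{The rotation lemma}

The following lemma approximates coordinate functions $Z_i$, on a given vector, by generators of rotations. The $Z_i$ commute with a prescribed space of operators $\cL$, and the generators almost do. Neither of the two estimates depends on $n$.

\begin{lemma}[Rotation lemma]\label{lem:rotation}
Let $H=\bigoplus_{z\in\cX}H_z$ be an orthogonal decomposition with projections $\Pi_z$, and put $Z_i\coloneqq\sum_z z_i\Pi_z$. Let $\ell\ge1$ be an integer, and let $\cL$ be a linear space of symmetric operators on $H$ that commute with every $Z_i$, with $\dim\cL\le3^\ell/2$. Let $\phi\in H\otimes H'$ be a unit vector with
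\[
\rank(\phi)\le r\qquad\text{and}\qquad\norm{\Pi_z\phi}^2\le\kappa\,2^{-n}\ \text{ for all }z\in\cX.
\]
Then there are skew-symmetric operators $\Omega_1,\dots,\Omega_n$ on $H$, each of norm at most $1$, such that
\begin{equation}\label{eq:close}
\sum_{i=1}^n\norm{(\Omega_i-Z_i)\phi}^2\le16\log(2\kappa r),
\end{equation}
and
\begin{equation}\label{eq:commute}
\sum_{i=1}^n\norm{[T,\Omega_i]v}^2\le10\,\ell^2\norm{T}^2\norm{v}^2\qquad\text{for all }v\in H
\end{equation}
whenever $T$ is \emph{admissible}. Here $T$ is admissible if either $T\in\cL$, or $T$ is the orthogonal projection onto the sum of the positive eigenspaces of some $P\in\cL$ whose eigenvalues all have absolute value in $[2/3,4/3]$.
\end{lemma}

Summing over columns shows that \eqref{eq:commute} also holds for $v\in H\otimes H''$, for any space $H''$.

\begin{proof}
For $g\in\{0,1\}^n$, write $Z^g\coloneqq\prod_iZ_i^{g_i}$ and $|g|\coloneqq\sum_ig_i$. Fix a basis of $\cL$ and a basis of the column space of $\phi$. A \emph{word} is an expression
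\[
Z^g\,T_1\cdots T_j\,v,
\]
where $j\ge0$, the operators $T_1,\dots,T_j$ come from the first basis, and $v$ comes from the second. Its \emph{degree} is $|g|+\ell j$. Let $V_k\subseteq H$ be the span of the words of degree at most $k$, and let $V_{-1}=\{0\}$. Since the members of $\cL$ commute with $Z^g$, we have
\begin{equation}\label{eq:filtration}
Z_iV_k\subseteq V_{k+1}\qquad\text{and}\qquad TV_k\subseteq V_{k+\ell}\quad(T\in\cL).
\end{equation}
The space $V=\bigcup_kV_k$ contains the columns of $\phi$ and is invariant under the symmetric operators $Z_i$ and $T\in\cL$. Hence $V$ and $V^\perp$ are both invariant under every $\Pi_z$ and every admissible operator. We set $\Omega_i=0$ on $V^\perp$, and may therefore assume that $V=H$.

Define the \emph{degree operator} $N$ on $H$ to be multiplication by $k$ on $V_k\cap V_{k-1}^\perp$, for each $k\ge0$. Note that $N\phi=0$.

\begin{claim}\label{claim:degree}
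The degree operator has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\norm{[Z_i,N]}\le1$ for every $i$.
\item $\norm{[T,N]}\le\ell\norm{T}$ for every admissible $T$.
\item $\tr 3^{-N}\le2r(4/3)^n$.
\end{enumerate}
\end{claim}
\begin{proof}
Suppose that $S$ is symmetric and $SV_k\subseteq V_{k+b}$ for all $k$. Then the block of $S$ between the eigenspaces of $N$ with eigenvalues $j$ and $k$ vanishes when $|j-k|>b$. Passing to the complexification, for unit vectors $u,v$ the function $t\mapsto\inp{u}{e^{-\mathrm{i}tN}Se^{\mathrm{i}tN}v}$ is a trigonometric polynomial of degree at most $b$, bounded by $\norm{S}$. Bernstein's inequality at $t=0$ gives $\norm{[S,N]}\le b\norm{S}$. By \eqref{eq:filtration}, this proves (i), and it proves (ii) for $T\in\cL$.

Now let $T\neq0$ be the admissible projection associated with $P\in\cL$, and put $Y\coloneqq TN(I-T)$. Then $[T,N]=Y-Y^{\top}$ has norm $\norm{Y}$. We may assume $Y\ne0$. Choose unit vectors $u\in\operatorname{range}T$ and $v\in\ker T$ with $Yv=\norm{Y}u$ and $Y^\top u=\norm{Y}v$. Since $PY-YP=T[P,N](I-T)$,
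\[
\tfrac43\norm{Y}\le\norm{Y}\bigl(\inp{u}{Pu}-\inp{v}{Pv}\bigr)=\inp{u}{(PY-YP)v}\le\norm{[P,N]}\le\tfrac43\ell.
\]
As $\norm{T}=1$, this completes (ii).

For (iii), note that $\dim V_k-\dim V_{k-1}$ is at most the number of words of degree exactly $k$. Therefore
\[
\tr3^{-N}\le r\sum_{g\in\{0,1\}^n}3^{-|g|}\sum_{j\ge0}\bigl(3^{-\ell}\dim\cL\bigr)^j\le2r(4/3)^n.\qedhere
\]
\end{proof}

We next show that the degree of $Z^g\phi$ is typically close to $|g|$. Define
\[
N_g\coloneqq Z^gNZ^g,\qquad f(g)\coloneqq\inp{\phi}{N_g\phi},\qquad h(\tau)\coloneqq\E_\tau\bigl[|g|-f(g)\bigr],
\]
where under $\E_\tau$ the bits of $g$ are independent and equal $1$ with probability $\tau$. We have $h(0)=0$. View $\phi$ as a matrix and let $\rho\coloneqq\phi\phi^\top$. Each $\Pi_z\rho\Pi_z$ is positive semidefinite with trace at most $\kappa2^{-n}$, so
\[
\sum_gZ^g\rho Z^g=2^n\sum_z\Pi_z\rho\Pi_z\preceq\kappa I.
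\]
Jensen's inequality in an eigenbasis of $N$, followed by Claim~\ref{claim:degree}(iii), gives
\[
\sum_g3^{-f(g)}\le\sum_g\tr\bigl(3^{-N}Z^g\rho Z^g\bigr)\le2\kappa r(4/3)^n.
\]
For $\tau=1/4$, the string $g$ has probability $(3/4)^n3^{-|g|}$. Thus $\E_{1/4}\bigl[3^{|g|-f(g)}\bigr]\le2\kappa r$. Since $\kappa\ge1$, a second use of Jensen's inequality yields
\begin{equation}\label{eq:h}
h(1/4)\le\log_3(2\kappa r)\le\log(2\kappa r).
\end{equation}

Let $g^{i\to b}$ be $g$ with its $i$-th bit set to $b$, and define
\[
\Delta_i(\tau)\coloneqq\E_\tau\bigl[N_{g^{i\to1}}-N_{g^{i\to0}}\bigr].
\]
This operator is symmetric, and it has norm at most $1$ by Claim~\ref{claim:degree}(i). Conjugation by $Z_i$ exchanges the two terms, so $\Delta_i(\tau)$ anticommutes with $Z_i$. Differentiating in $\tau$ (the Margulis--Russo formula), we find
\[
h'(\tau)=\sum_{i=1}^n\bigl(1-\inp{\phi}{\Delta_i(\tau)\phi}\bigr)\ge0.
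\]
In particular $h(1/8)\ge0$. By \eqref{eq:h} and the mean value theorem, some $\tau\in[1/8,1/4]$ satisfies $h'(\tau)\le8\log(2\kappa r)$. Fix this $\tau$, write $\Delta_i=\Delta_i(\tau)$, and set
\[
\Omega_i\coloneqq Z_i\Delta_i.
\]
Then $\norm{\Omega_i}\le1$ and $\Omega_i^\top=\Delta_iZ_i=-\Omega_i$. Moreover,
\[
\norm{(\Omega_i-Z_i)\phi}^2=\norm{\Delta_i\phi-\phi}^2\le2\bigl(1-\inp{\phi}{\Delta_i\phi}\bigr),
\]
and summing over $i$ gives \eqref{eq:close}.

Finally, let $T$ be admissible. It commutes with every $Z_i$, so $[T,\Omega_i]=Z_i[T,\Delta_i]$ and $[T,N_g]=Z^g[T,N]Z^g$. The functions $\omega_i(g)\coloneqq(g_i-\tau)/\sqrt{\tau(1-\tau)}$ are orthonormal under $\E_\tau$, and $\E_\tau[\omega_i(g)N_g]=\sqrt{\tau(1-\tau)}\,\Delta_i$. Bessel's inequality for the vector-valued function $g\mapsto[T,N_g]v$, together with Claim~\ref{claim:degree}(ii), gives
\[
\tau(1-\tau)\sum_{i=1}^n\norm{[T,\Delta_i]v}^2\le\E_\tau\norm{[T,N_g]v}^2\le\ell^2\norm{T}^2\norm{v}^2.
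\]
Since $\tau(1-\tau)\ge7/64>1/10$, this proves \eqref{eq:commute}.
\end{proof}

\subsection{An extremal state}

Let $M,E,\theta,\delta,q$ be as in Theorem~\ref{thm:dense}. Fix a real matrix $A$ of rank $R\coloneqq\arank(M)$ that is entrywise within $1/3$ of $M$. Put
\[
\ell\coloneqq\lceil\log_3(2R+4)\rceil,\qquad\Lambda\coloneqq2\log(R+1)+10,\qquad B\coloneqq\Lambda\ell\sqrt n+\Lambda\log(1/\theta).
\]
Both $\ell$ and $\Lambda$ are $O(q)$, so it suffices to prove that $B=\Omega(\delta^{C_0}n)$ for an absolute constant $C_0$. This is immediate if $\ell>\sqrt n$, and we assume from now on that $\ell\le\sqrt n$.

A \emph{state} is a unit vector $\psi\in(\R^\cX\otimes\cK)\otimes(\R^\cX\otimes\cK')$, where $\cK$ and $\cK'$ are arbitrary finite-dimensional spaces. We call the two bracketed factors Alice's side and Bob's side, and rank always refers to this splitting. A state consists of blocks $\psi_{xy}\in\cK\otimes\cK'$ indexed by $x,y\in\cX$. Its \emph{marginals} and its \emph{mass on $E$} are
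\[
\alpha(x)\coloneqq\sum_y\norm{\psi_{xy}}^2,\qquad\beta(y)\coloneqq\sum_x\norm{\psi_{xy}}^2,\qquad p\coloneqq\sum_{(x,y)\in E}\norm{\psi_{xy}}^2.
\]
For $m\in[-1,1]^n$, let $\mu_m(x)\coloneqq\prod_i\frac{1+m_ix_i}{2}$ be the product distribution with mean $m$. We compare a distribution $\alpha$ with $\mu_m$ by means of
\[
\chi_m(\alpha)\coloneqq\sum_{x\in\supp\alpha}\frac{\alpha(x)^2}{\mu_m(x)}\in[1,\infty].
\]
The \emph{cost} of a pair $(\psi,m)$ is the following sum of four nonnegative terms:
\[
\cost(\psi,m)\coloneqq\log\rank(\psi)+\log\chi_m(\alpha)+\log\chi_m(\beta)+\Lambda\log(1/p).
\]
Against the cost we set a reward that grows as $m$ approaches a vertex of the cube. With $K\coloneqq5000$, define
\[
\sigma(m)\coloneqq\frac1n\sum_{i=1}^n\sqrt{1-m_i^2},\qquad G(m)\coloneqq B\left(\frac{2}{\sigma(m)+\delta/4}\right)^{K}.
\]
Since $0\le\sigma(m)\le1$, we have
\begin{equation}\label{eq:G}
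B\le G(m)\le B(8/\delta)^K.
\end{equation}

\begin{claim}\label{claim:exists}
The function $\cost(\psi,m)-G(m)$ attains its minimum over all pairs $(\psi,m)$, and the minimum is at most $0$.
\end{claim}
\begin{proof}
Take $\cK=\cK'=\R$, all $\psi_{xy}=2^{-n}$, and $m=0$. This pair has cost $\Lambda\log(1/\theta)\le B\le G(0)$. So we need only consider pairs with $\cost\le G$, and by \eqref{eq:G} their ranks are bounded by some integer $r_0$.

In such a state, the part with a fixed value of $x$ has rank at most $r_0$, so its columns span a subspace of $\cK$ of dimension at most $r_0$. Embed this subspace isometrically in $\R^{r_0}$, separately for each $x$, and then do the same on Bob's side. This preserves the rank and every $\norm{\psi_{xy}}$. We may thus take $\cK=\cK'=\R^{r_0}$, which leaves a compact set of pairs.

On this set $G$ is continuous, and each term of the cost is lower semicontinuous. For the terms $\chi_m$, this follows from $\chi_m(\alpha)=\sum_{x\in\cX}\sup_{t\in\R}\bigl(2t\alpha(x)-t^2\mu_m(x)\bigr)$. Hence the minimum is attained.
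\end{proof}

Fix a minimizer $(\psi,m)$, with marginals $\alpha,\beta$, mass $p$, and rank $r$. We have
\begin{equation}\label{eq:budget}
\cost(\psi,m)\le G(m).
\end{equation}
In particular $p>0$, and $\mu_m$ is positive on the supports of $\alpha$ and $\beta$. We record two consequences of minimality.

\begin{claim}\label{claim:mass}
$p>1/4$.
\end{claim}
\begin{proof}
Suppose that $p\le1/4$. The matrix $P(x,y)\coloneqq(1+A(x,y))/2$ has rank at most $R+1$. Its entries lie in $[5/6,7/6]$ on $E$ and in $[-1/6,1/6]$ elsewhere. Consider the state with blocks $P(x,y)\psi_{xy}/\sqrt t$, where the normalizing constant satisfies
\[
0<t\le\frac{49p+(1-p)}{36}\le\frac{13}{36}.
\]
Writing $P$ as a sum of rank-one matrices shows that this state has rank at most $(R+1)r$.

Put $\lambda\coloneqq25/(36t)$, so that $\log\lambda\ge\log(25/13)>1/2$. The new state has mass at least $\lambda p$ on $E$, and its marginals are pointwise at most $2\lambda\alpha$ and $2\lambda\beta$. With $m$ unchanged, the cost therefore changes by at most
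\[
\log(R+1)+4\log(2\lambda)-\Lambda\log\lambda\le\log(R+1)+4\log2-\frac{\Lambda-4}{2}=4\log 2-3<0.
\]
This contradicts minimality.
\end{proof}

For $x\in\supp\alpha$, define the normalized density
\[
a(x)\coloneqq\frac{\alpha(x)}{\mu_m(x)\,\chi_m(\alpha)},\qquad\text{so that}\qquad\sum_xa(x)\alpha(x)=1.
\]

\begin{claim}\label{claim:flat}
$a(x)\le2\Lambda$ for all $x\in\supp\alpha$. The same bound holds for the normalized density of $\beta$.
\end{claim}
\begin{proof}
Fix $x\in\supp\alpha$ and a small $t>0$. Multiply the blocks $\psi_{xy}$, $y\in\cX$, by $\sqrt{1-t}$, and divide the resulting vector by $\sqrt\zeta$, where $\zeta\coloneqq1-t\alpha(x)$. This gives a state of the same rank, whose marginals $\alpha',\beta'$ and mass $p'$ satisfy
\[
\frac{\chi_m(\alpha')}{\chi_m(\alpha)}=\frac{1-(2t-t^2)\alpha(x)a(x)}{\zeta^2},\qquad\frac{\chi_m(\beta')}{\chi_m(\beta)}\le\frac1{\zeta^2},\qquad\frac{p'}{p}\ge\frac{1-4t\alpha(x)}{\zeta}.
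\]
The last inequality uses Claim~\ref{claim:mass}. The powers of $\zeta$ contribute $(\Lambda-4)\log\zeta\le0$ to the change in cost. Hence the change is at most $t\alpha(x)\bigl(4\Lambda-2a(x)\bigr)+O(t^2)$. It is nonnegative by minimality, so $a(x)\le2\Lambda$. The argument for $\beta$ is symmetric.
\end{proof}

\subsection{The second variation}

We now use the rotation lemma to show that $m$ lies close to a vertex.

\begin{claim}\label{claim:vertex}
$\sigma(m)\le\delta/4$.
\end{claim}
\begin{proof}
Lemma~\ref{lem:rotation} concerns nearly uniform strings, whereas $\mu_m$ is biased. We therefore attach to each input a noisy copy that is uniform when the input is drawn from $\mu_m$. For $x,z\in\cX$, let
\[
\pi(z\mid x)\coloneqq\prod_{i=1}^n\frac12\left(1+\frac{z_i(x_i-m_i)}{2}\right).
\]
This is a probability distribution in $z$, and
\begin{equation}\label{eq:channel}
\sum_x\mu_m(x)\,\pi(z\mid x)=2^{-n},\qquad\sum_z\pi(z\mid x)\,z_i=\frac{x_i-m_i}{2}.
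\end{equation}
Let $\xi_x\in\R^\cX$ be the unit vector with entries $\sqrt{\pi(z\mid x)}$. Replace each block $\psi_{xy}$ by $\psi_{xy}\otimes\xi_x\otimes\xi_y$, placing $\xi_x$ on Alice's side and $\xi_y$ on Bob's. This applies an isometry to each side and preserves $r,\alpha,\beta,p$. The new state, which we still call $\psi$, is therefore also a minimizer. It lies in $H\otimes H'$, where
\[
H\coloneqq\R^{\supp\alpha}\otimes\cK\otimes\R^\cX,\qquad H'\coloneqq\R^{\supp\beta}\otimes\cK'\otimes\R^\cX.
\]

\medskip\noindent\emph{The rotations.}
Decompose $H$ according to the index $z$ of its last factor, and let $\Pi_z$ and $Z_i$ be as in Lemma~\ref{lem:rotation}. A function of $x$ acts on $H$ by multiplication, and this operator is symmetric and commutes with every $Z_i$. Let $\cL$ be the span of $a$, $\sqrt a$, and the columns $A(\cdot,y)$. Then $\dim\cL\le R+2\le3^\ell/2$.

The vector $\phi\coloneqq\sqrt a\,\psi$ has norm $1$ and rank $r$. By Claim~\ref{claim:flat} and \eqref{eq:channel},
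\[
\norm{\Pi_z\phi}^2=\sum_{x\in\supp\alpha}a(x)\alpha(x)\pi(z\mid x)=\chi_m(\alpha)\sum_{x\in\supp\alpha}a(x)^2\mu_m(x)\pi(z\mid x)\le4\Lambda^2\chi_m(\alpha)\,2^{-n}.
\]
Apply Lemma~\ref{lem:rotation} with $\kappa=4\Lambda^2\chi_m(\alpha)$ to obtain $\Omega_1,\dots,\Omega_n$ on $H$. In the same way, using $\beta$ and the rows of $A$, obtain $\Omega'_1,\dots,\Omega'_n$ on $H'$.

Put $W_i\coloneqq\Omega_i\otimes I+I\otimes\Omega'_i$, a skew-symmetric operator of norm at most $2$. For each $i$, consider the curve
\[
\psi(s)\coloneqq e^{sW_i}\psi=\bigl(e^{s\Omega_i}\otimes e^{s\Omega'_i}\bigr)\psi,\qquad m(s)\coloneqq m+s(1-m_i^2)e_i,\qquad|s|<\tfrac12,
\]
where $e_i$ is the $i$-th standard basis vector. Then $\psi(s)$ is a state of rank $r$, the point $m(s)$ lies in $[-1,1]^n$, and
\begin{equation}\label{eq:tilt}
\mu_{m(s)}(x)=\mu_m(x)\bigl(1+s(x_i-m_i)\bigr).
\end{equation}
The marginals of $\psi(s)$ are supported inside $\supp\alpha$ and $\supp\beta$, where $\mu_m$ is positive. Consequently, each term of the cost is smooth along the curve near $s=0$. So is $G$, since $m(s)$ is constant when $|m_i|=1$.

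For a function $\Phi$ of the pair $(\psi,m)$, let $\cD\Phi$ be the sum, over the $n$ curves, of its second derivative at $s=0$. Minimality implies
\begin{equation}\label{eq:second}
\cD G\le\cD\cost.
\end{equation}
We estimate the two sides term by term, using dots for derivatives at $s=0$ along the $i$-th curve. The rank contributes nothing. For the other terms, note that if $T$ is symmetric, then so is $[T,W_i]$, and $\varphi(s)\coloneqq\inp{\psi(s)}{T\psi(s)}$ satisfies
\begin{equation}\label{eq:derivs}
\dot\varphi=\inp{\psi}{[T,W_i]\psi},\qquad\ddot\varphi=2\inp{W_i\psi}{[T,W_i]\psi}.
\end{equation}
If $T$ acts on Alice's side only, then the orthogonal map $e^{s\Omega_i'}$ does not affect $\varphi$, and \eqref{eq:derivs} holds with $\Omega_i$ in place of $W_i$.

\medskip\noindent\emph{The mass on $E$.}
Let $F$ be the orthogonal projection of $H\otimes H'$ onto the blocks indexed by $E$, so that $p=\inp{\psi}{F\psi}$. On the part of $H\otimes H'$ with a fixed value of $y$, it acts as multiplication by the indicator of $\{x:A(x,y)>0\}$. This projection is admissible, because $|A(x,y)|\in[2/3,4/3]$ for \emph{all} $x$ and $y$. Applying \eqref{eq:commute} for each $y$ and summing gives $\sum_i\norm{[F,\Omega_i\otimes I]\psi}^2\le10\ell^2$. The same holds on Bob's side, and hence
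\[
\sum_{i=1}^n\norm{[F,W_i]\psi}^2\le40\ell^2.
\]
By \eqref{eq:derivs} and Claim~\ref{claim:mass}, the second derivative of $\log(1/p)$ along the $i$-th curve is
\[
-\frac{\ddot p}{p}+\frac{\dot p^2}{p^2}\le16\norm{[F,W_i]\psi}+16\norm{[F,W_i]\psi}^2.
\]
By Cauchy--Schwarz and $\ell\le\sqrt n$, it follows that
\begin{equation}\label{eq:Dp}
\cD\bigl(\Lambda\log(1/p)\bigr)\le\Lambda\bigl(16\sqrt{40}\,\ell\sqrt n+640\ell^2\bigr)\le750B.
\end{equation}

\medskip\noindent\emph{The marginals.}
Write $\chi=\chi_m(\alpha)$. The second derivative of $\log\chi$ is at most $\ddot\chi/\chi$. Differentiating with the help of \eqref{eq:tilt}, we get
\begin{equation}\label{eq:chi}
\frac{\ddot\chi}{\chi}=2\sum_xa(x)\ddot\alpha(x)+\frac2\chi\sum_x\frac{\bigl(\dot\alpha(x)-(x_i-m_i)\alpha(x)\bigr)^2}{\mu_m(x)},
\end{equation}
where both sums run over $\supp\alpha$. By \eqref{eq:derivs} for the fixed operator $T=a$, the first term is at most $4\norm{[a,\Omega_i]\psi}$.

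For the second term, let $\mathbf 1_x$ be the projection onto the part of $H$ indexed by $x$. Then $\dot\alpha(x)=2\inp{\mathbf 1_x\psi}{\Omega_i\psi}$, while \eqref{eq:channel} gives $(x_i-m_i)\alpha(x)=2\inp{\mathbf 1_x\psi}{Z_i\psi}$. By Cauchy--Schwarz,
\[
\bigl(\dot\alpha(x)-(x_i-m_i)\alpha(x)\bigr)^2\le4\alpha(x)\norm{\mathbf 1_x(\Omega_i-Z_i)\psi}^2.
\]
The second term of \eqref{eq:chi} is therefore at most
\[
8\norm{\sqrt a\,(\Omega_i-Z_i)\psi}^2\le16\norm{(\Omega_i-Z_i)\phi}^2+16\norm{[\sqrt a,\Omega_i]\psi}^2.
\]
Now sum over $i$. Using \eqref{eq:close}, \eqref{eq:commute}, and $\norm{a}\le2\Lambda$, we obtain
\begin{align}
\cD\log\chi_m(\alpha)&\le8\sqrt{10}\,\Lambda\ell\sqrt n+256\log\bigl(8\Lambda^2r\chi_m(\alpha)\bigr)+320\Lambda\ell^2\notag\\
&\le256\log\bigl(r\chi_m(\alpha)\bigr)+602B.\label{eq:Dchi}
\end{align}
In the last step we used $\ell\le\sqrt n$ and $\log(8\Lambda^2)\le\Lambda\le B$. The same estimate holds for $\beta$. Adding \eqref{eq:Dp} to the two copies of \eqref{eq:Dchi}, and then using \eqref{eq:G} and \eqref{eq:budget}, gives
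\begin{equation}\label{eq:Dcost}
\cD\cost\le512\cost(\psi,m)+1954B\le2500\,G(m).
\end{equation}

\medskip\noindent\emph{The reward.}
If $|m_i|<1$, the second derivative of $\sqrt{1-m_i^2}$ along the $i$-th curve is
\[
-(1-m_i^2)^{2}(1-m_i^2)^{-3/2}=-\sqrt{1-m_i^2}.
\]
If $|m_i|=1$, it is $0$. Thus $\cD\sigma=-\sigma(m)$. Since $G$ is a convex function of $\sigma$ with derivative $-KG/(\sigma+\delta/4)$, the chain rule gives
\[
\cD G\ge K\,G(m)\,\frac{\sigma(m)}{\sigma(m)+\delta/4}.
\]
Combining this with \eqref{eq:second} and \eqref{eq:Dcost}, and recalling that $K=5000$, we conclude that $\sigma(m)/(\sigma(m)+\delta/4)\le1/2$. This is the claim.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Choose $x^*\in\cX$ with $x^*_im_i=|m_i|$ for all $i$. Since $1-|t|\le\sqrt{1-t^2}$ on $[-1,1]$, Claim~\ref{claim:vertex} shows that the expected value of $d_H(x,x^*)$ under $\mu_m$ is
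\[
\frac12\sum_{i=1}^n(1-|m_i|)\le\frac{n\,\sigma(m)}{2}\le\frac{\delta n}{8}.
\]
By Hoeffding's inequality, the set $U\coloneqq\{x:d_H(x,x^*)\ge\delta n/4\}$ satisfies $\mu_m(U)\le e^{-\delta^2n/32}$.

If neither $x$ nor $y$ lies in $U$, then $d_H(x,y)<\delta n/2$. In that case $\inp{x}{y}>(1-\delta)n$, and so $(x,y)\notin E$. Hence $\alpha(U)+\beta(U)\ge p>1/4$, and by symmetry we may assume that $\alpha(U)>1/8$. Cauchy--Schwarz gives
\[
\frac1{64}<\alpha(U)^2\le\chi_m(\alpha)\,\mu_m(U)\le\chi_m(\alpha)\,e^{-\delta^2n/32}.
\]
Taking logarithms and using \eqref{eq:budget}, \eqref{eq:G}, and $B\ge10$, we get
\[
\frac{\delta^2n}{32}\le\log64+\cost(\psi,m)\le2B(8/\delta)^K.
\]
Therefore $B\ge(\delta/8)^{K+2}\,n$. Since $B=O\bigl(q^2\sqrt n+q\log(1/\theta)\bigr)$, the theorem follows with $C_0=K+2$.
\end{proof}

\end{document}
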